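# On the contraction rate of subspace-corrected iterations for anisotropic radiative transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the preconditioned Richardson iteration of Dölz, Palii, and Schlottbom for radiative transfer with Henyey–Greenstein scattering in bounded convex domains. It combines $l$ inner steps with a correction by even spherical harmonics of degree at most $N$. Its known contraction bound is the scattering ratio $c$. Before discretization, we show that the rate stays below one by at least $\min\{1-(cg)^l,1-cg^{N+2}\}/(C\kappa_N)$. Here $g$ is the anisotropy factor, $C$ is an absolute constant, and $\kappa_N$ is the contrast of $\sigma_t-g^{N+2}\sigma_s$. For optically thick homogeneous media this is optimal up to the value of $C$. The rate is never below $(cg)^l$, and it approaches this value algebraically as $(1-g)N\to\infty$, uniformly over measurable coefficients for which $\sigma_t$ has bounded contrast. For the finite element scheme on quasi-uniform spatial meshes we obtain the bound belonging to $N=0$ for all mesh sizes. Bounds belonging to higher degrees are obtained for piecewise constant coefficients under conditions on the mesh sizes.

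**Key words.** anisotropic radiative transfer, subspace correction, forward-peaked scattering, contraction rate

**AMS subject classifications.** 65F08, 65F10, 65N22, 65N30

## 1. Introduction

Let $R\subset\mathbb R^d$, $d\le3$, be a bounded convex domain with outer normal $n$, and let $S$ be the unit sphere of $\mathbb R^3$. The intensity of radiation in a scattering medium filling $R$ solves

$$s\cdot\nabla u(s,r)+\sigma_t(r)u(s,r)=\sigma_s(r)\int_Sk(s\cdot s')u(s',r)\,ds'+q(s,r),\tag{1.1}$$

with $u$ prescribed on the inflow boundary $s\cdot n<0$. Here $\sigma_t=\sigma_a+\sigma_s$ is the sum of the absorption and scattering rates, and

$$k(s\cdot s')=\frac1{4\pi}\frac{1-g^2}{(1-2g\,s\cdot s'+g^2)^{3/2}},\qquad 0\le g<1.$$

Iterative solvers for (1.1) tend to slow down in the diffusive regime, where $c=\|\sigma_s/\sigma_t\|_\infty$ is close to one, and in the forward-peaked regime, where $g$ is close to one. We determine how an iteration with spherical harmonics correction behaves when both limits are approached together.

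### 1.1. Related work

Diffusion synthetic acceleration (DSA) and its Fourier analysis in infinite homogeneous media are reviewed in [1]. DSA loses its effect for forward-peaked scattering, which has motivated higher-order corrections [9] and angular multigrid [11].

Dölz, Palii, and Schlottbom [5] introduced the iteration studied here. They proved that its contraction rate $\eta$ in the energy norm satisfies $\eta\le c$, before and after discretization. This bound does not depend on the correction space. They motivated the use of spherical harmonics heuristically, and they observed numerically that $\eta\approx g^l$ once $N$ is large. The rate proved for the residual minimization method of [2] is also $c$.

The closest results are due to Schlottbom and concern isotropic scattering, $g=0$. The spectral radius of DSA is at most $0.2247c$ in heterogeneous slabs, also after discretization [12]. Without discretization, the same bound holds in convex domains if $\sigma_t$ is constant, and corrections of degree $N\ge2$ then give $0.44c/N$ [13]. For variable $\sigma_t$, the paper [13] bounds the spectral radius of DSA in terms of the contrast, by a comparison argument whose bound does not tend to zero with $N$. Discontinuous Galerkin schemes with constant coefficients and optically thick cells are treated in [4]. We know of no bound for the iteration of [5] that stays away from one as both $c$ and $g$ tend to one.

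### 1.2. Approach and contribution

Let $\rho\le\eta$ be the spectral radius of the iteration. Let $\kappa_N$ and $\kappa_\infty$ be the contrasts, i.e., the ratios of essential supremum and infimum, of $\sigma_t-g^{N+2}\sigma_s$ and of $\sigma_t$. For the iteration without discretization, our main result (Theorem 3.2) is

$$1-\eta\ \ge\ \frac{\min\{1-(cg)^l,\;1-cg^{N+2}\}}{C\kappa_N},\tag{1.2}$$

with $C$ independent of all parameters and of the domain. Both terms in the minimum are necessary (Theorem 3.3). Hence, for bounded $\kappa_\infty$, the iteration contracts uniformly in $c$, $g$, and the optical thickness if and only if $(1-g)l$ and $(1-g)(N+2)$ are bounded from below.

For $0<\alpha<1/2$ we also prove (Theorem 3.6)

$$0\le\rho-(cg)^l\le\frac{C}{((1-g)(N+2))^{2\alpha}},\qquad 0\le\eta-(cg)^l\le\frac{C}{((1-g)(N+2))^{\alpha}},\tag{1.3}$$

where $C$ depends only on $\alpha$ and $\kappa_\infty$. This identifies the limit observed in [5]. For $g=0$ it extends the decay in $N$ from [13] to measurable $\sigma_t$, with an arbitrarily small loss in the exponent. We do not improve the explicit constants of [12, 13] in the cases treated there.

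Theorem 5.1 gives a counterpart of (1.2) for the finite element scheme of [5]. It holds for all mesh sizes at degree zero, and for higher degrees under conditions on the meshes and the coefficients.

A direct comparison with isotropic scattering loses powers of $1-g$, because the energy weights the low angular moments of $s\cdot\nabla u$ by factors up to $(1-g)^{-1}$. We avoid this loss with a polynomial approximation that reproduces these moments exactly (Lemma 2.3). The boundary is handled by the absorbing extension used in [13].

### 1.3. Outline

Section 2 contains the setting and the approximation result. The iteration is analyzed in section 3. Section 4 provides estimates for the Galerkin spaces, which are applied to the discrete iteration in section 5. Section 6 concludes.

## 2. Preliminaries

### 2.1. Function spaces

We regard $\mathbb R^d$ as a subspace of $\mathbb R^3$. In $s\cdot\nabla$ and $r+ts$ only the first $d$ components of $s$ are used. Put $D=S\times R$, $D^e=S\times(\mathbb R^d\setminus\overline R)$, and $\partial D=S\times\partial R$. By $\|\cdot\|$ and $(\cdot,\cdot)$ we mean the $L^2$-norm and inner product on the whole domain of a function, and a set as subscript restricts the integration. For a nonnegative operator $\mathcal Q$ we write $\|u\|_{\mathcal Q}^2=\langle\mathcal Qu,u\rangle$.

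The space $\mathbb W^+$ consists of all $u\in L^2(D)$ that are even in $s$ and satisfy $\mathcal Au:=s\cdot\nabla u\in L^2(D)$ and

$$\|u\|_{\mathcal R}^2:=\int_{\partial D}|s\cdot n|\,u^2<\infty.$$

We denote by $f_j$ the component of $f$ in the spherical harmonics of degree $j$. The orthogonal projections onto ranges of degrees are written $\Pi_{<m}$, $\Pi_{\ge m}$, and so on. The angular Sobolev norms are

$$\|f\|_\alpha^2=\sum_{j\ge0}(1+j)^{2\alpha}\|f_j\|^2.$$

They involve no spatial derivatives. For even $N\ge0$, the correction space is $\mathbb W_N^+=\{v\in\mathbb W^+:\Pi_{>N}v=0\}$.

### 2.2. Assumptions on the optical parameters

As in [5], $\sigma_a,\sigma_s\in L^\infty(R)$ are nonnegative and $\operatorname{ess\,inf}\sigma_a>0$, so that $c<1$. The integral operator $\mathcal S$ with kernel $k$ satisfies $(\mathcal Sf)_j=g^jf_j$. Let $\mathcal K=\sigma_s\mathcal S$, let $\mathcal M$ be multiplication by $\sigma_t$, and put $\mathcal C=\mathcal M-\mathcal K$. On degree $j$, the operator $\mathcal C$ is multiplication by

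$$\sigma_j=\sigma_t-g^j\sigma_s=\sigma_a+(1-g^j)\sigma_s.$$

This sequence is positive, nondecreasing, and concave in $j$. We have

$$\sigma_i\le\sigma_j\le\tfrac ji\,\sigma_i\quad(1\le i\le j),\qquad (1-cg^j)\sigma_t\le\sigma_j\le\sigma_t.\tag{2.1}$$

The contrast $\kappa_N$ of $\sigma_{N+2}$ therefore satisfies $\kappa_N\le\kappa_\infty/(1-cg^{N+2})$. It equals $\kappa_\infty$ if $\sigma_s/\sigma_t$ is constant.

### 2.3. Even-parity formulation

The even part $u^+\in\mathbb W^+$ of the solution of (1.1) solves a symmetric coercive problem $\mathcal Bu^+=\ell$, where $\ell$ is determined by the data [5, 6] and

$$\mathcal B=\mathcal E-\mathcal K,\qquad\mathcal E=\mathcal R+\mathcal A'\mathcal C^{-1}\mathcal A+\mathcal M.$$

The energy is

$$\|u\|_{\mathcal B}^2=\|u\|_{\mathcal R}^2+\sum_j\int_D\Big(\sigma_j|u_j|^2+\sigma_j^{-1}|(\mathcal Au)_j|^2\Big).\tag{2.2}$$

Dilating $R$ by $\lambda$ and dividing the coefficients by $\lambda$ multiplies all these forms by $\lambda^{d-1}$. We may thus choose the unit of length freely. The next lemma is taken from [13], and we include its short proof.

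**Lemma 2.1.** *If $Z$ is even and $Z,s\cdot\nabla Z\in L^2(S\times\mathbb R^d)$, then $Z|_D\in\mathbb W^+$ and*

$$\|Z\|_{\mathcal R}^2\le\|Z\|_{D^e}^2+\|s\cdot\nabla Z\|_{D^e}^2.$$

*Every $u\in\mathbb W^+$ has an extension $U$ of this kind for which equality holds.*

*Proof.* By convexity, a line that meets $R$ has two exterior half-lines. These are of the form $t\mapsto r\pm ts$, $t>0$, with $r\in\partial R$ and $\pm s\cdot n>0$. The Jacobian of this parametrization is $|s\cdot n|$. On each half-line, $z(0)^2\le\int_0^\infty(z^2+z'^2)\,dt$, with equality for $z(t)=e^{-t}z(0)$. Integration gives the inequality. For equality, set $U(s,r\pm ts)=e^{-t}u(s,r)$, and $U=0$ on lines that miss $R$. ∎

### 2.4. Approximation with exact moments

Fix an integer $m\ge1$ and a unit vector $e$, and put $\mu=s\cdot e$. Multiplication by $\mu$ is the sum of an operator that raises the degree by one and an operator that lowers it by one. Both have norm at most one. The commutator of $\mu$ with a multiplier $f\mapsto\sum b_jf_j$ thus has norm at most $2\sup_j|b_{j+1}-b_j|$.

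We use the de la Vallée Poussin cutoff

$$\chi_mf=\sum_{j<2m}\min\{1,2-j/m\}f_j.$$

It is the identity on degrees $j\le m$, and hence

$$\|[\mu,\chi_m]f\|\le\frac2m\|\Pi_{\ge m}f\|,\qquad\Pi_{<m}\mu(f-\chi_mf)=0.\tag{2.3}$$

Polynomials cannot concentrate in a narrow band around $\mu=0$, in the following sense.

**Lemma 2.2.** *Let $\delta=1/(80m)$ and $\beta=\min\{1,\delta/|\mu|\}$. Every $p\in L^2(S)$ of degree less than $2m$ satisfies*

$$\|\beta p\|\le\tfrac12\|p\|,\qquad\|\beta p\|\le C_\alpha m^{-\alpha}\|p\|_\alpha\quad(0\le\alpha<1/2).$$

*Proof.* Let $p$ have degree at most $\nu$, and let $G(\mu)$ be the azimuthal integral of $|p|^2$. Then $G(\cos\vartheta)\sin\vartheta$ is a trigonometric polynomial of degree at most $2\nu+1$ with $L^1(-\pi,\pi)$-norm $2\|p\|^2$. Estimating each Fourier coefficient bounds it by $(4\nu+3)\|p\|^2/\pi$. Thus $G(\mu)\le2(\nu+1)\|p\|^2$ for $|\mu|\le1/2$.

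Since $\int\beta^2d\mu\le4\delta$, and $\beta\le2\delta$ for $|\mu|\ge1/2$, we get

$$\|\beta p\|^2\le\big(8\delta(\nu+1)+4\delta^2\big)\|p\|^2\le\frac{\nu+1}{8m}\|p\|^2.$$

This gives the first claim. Applying it to the blocks $2^i\le j+1<2^{i+1}$ yields

$$\|\beta p\|\le\sum_{2^i\le2m}(2^i/m)^{1/2}2^{-i\alpha}\|p\|_\alpha\le C_\alpha m^{-\alpha}\|p\|_\alpha.\qquad∎$$

The next lemma is the main tool. The separation of directions with small $|s\cdot\xi|$ in its proof is borrowed from velocity averaging [8].

**Lemma 2.3.** *Let $0\le\alpha<1/2$, let $U$ and $F=s\cdot\nabla U$ belong to $L^2(S\times\mathbb R^d)$, and put*

$$\Gamma=\|\Pi_{\ge m}U\|+m^{-\alpha}\|\Pi_{\le2m}F\|_\alpha.$$

*There are functions $\Phi$ and $V$ of degree less than $2m$, even if $U$ is even, such that*

$$\|U-\Phi\|+m^{-1}\|\nabla\Phi\|\le C_\alpha\Gamma,\qquad\|s\cdot\nabla\Phi\|\le\|F\|+2\Gamma,\tag{2.4}$$

$$\|U-V\|+\|\Pi_{\le2m}\,s\cdot\nabla(U-V)\|\le C_\alpha\Gamma,\qquad\Pi_{<m}\,s\cdot\nabla(U-V)=0.\tag{2.5}$$

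*Proof.* Take the unitary Fourier transform in $r$ and fix $\xi\ne0$. Let $\mu=s\cdot\xi/|\xi|$, $\chi=\chi_m$, $f=\widehat U(\cdot,\xi)$, and $y=\mu f$, so that $\widehat F=i|\xi|y$. Put

$$a=\|\Pi_{\ge m}f\|,\qquad b=m^{-\alpha}\|\Pi_{\le2m}y\|_\alpha.$$

Then $\int(a^2+|\xi|^2b^2)\,d\xi\le\Gamma^2$ and $\|\Pi_{\le2m}\Pi_{\ge m}y\|\le b$.

The pointwise bound $1\le\beta+\delta^{-1}\beta|\mu|$, Lemma 2.2, and (2.3) give

$$\|\chi f\|\le2\delta^{-1}\|\beta\mu\chi f\|\le2\delta^{-1}\big(\|\beta\chi y\|+2a/m\big)\le C_\alpha(mb+a).\tag{2.6}$$

*Low frequencies.* For $|\xi|\le m$ set $\widehat\Phi=\widehat V=\chi f$. Then

$$\|f-\chi f\|\le a,\qquad m^{-1}|\xi|\,\|\chi f\|\le C_\alpha(|\xi|b+a),\qquad|\xi|\,\|\mu\chi f-\chi y\|\le2a.$$

In particular $|\xi|\,\|\Pi_{\le2m}\mu(f-\widehat V)\|\le|\xi|b+2a$. The moment condition holds by (2.3).

*High frequencies.* For $|\xi|>m$, (2.6) gives $\|f\|\le C_\alpha(|\xi|b+a)$. We set $\widehat\Phi=0$, and (2.4) follows by integration in $\xi$.

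To define $\widehat V$, let $y'=\Pi_{<m}y$, and let $J\le\beta$ be the indicator function of $\{|\mu|\le\delta\}$. By Lemma 2.2, $\Pi_{<m}J$ has norm at most $1/2$ on polynomials of degree less than $m$. There is thus a unique such polynomial $p$ with

$$p-\Pi_{<m}Jp=y'.$$

From $\|p-y'\|\le\|\beta p\|\le\|\beta y'\|+\frac12\|p-y'\|$ we infer

$$\|p-y'\|\le\|\beta p\|\le2\|\beta y'\|\le C_\alpha b.$$

The function $\tilde f=(1-J)p/\mu$ therefore satisfies

$$\Pi_{<m}\mu\tilde f=y',\qquad\|\mu\tilde f-y'\|\le C_\alpha b,\qquad\|\tilde f\|\le\delta^{-1}\|\beta p\|\le C_\alpha mb.$$

Set $\widehat V=\chi\tilde f$. Then $\|\widehat V\|\le C_\alpha|\xi|b$. Using (2.3) and $\chi y'=y'$, we obtain

$$\Pi_{<m}\mu\widehat V=y',\qquad\|\mu\widehat V-y'\|\le\|\mu\tilde f-y'\|+\tfrac2m\|\tilde f\|\le C_\alpha b.$$

Hence $\Pi_{<m}\mu(f-\widehat V)=0$ and $\|\Pi_{\le2m}\mu(f-\widehat V)\|\le C_\alpha b$. Integration in $\xi$ proves (2.5).

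The construction is measurable in $\xi$ and preserves parity. For real $U$ we take real parts. ∎

## 3. Iteration for the even-parity formulation

Let $\theta=cg$ and, following [5], define

$$\mathcal E_0=\mathcal R+(1-\theta)^{-1}\mathcal A'\mathcal M^{-1}\mathcal A+\mathcal M,\qquad\mathcal G=I-\mathcal E_0^{-1}\mathcal E.$$

Performing $l\ge1$ Richardson steps for $\mathcal E$ with preconditioner $\mathcal E_0$, starting from zero, amounts to applying $\mathcal P_l=(I-\mathcal G^l)\mathcal E^{-1}$. We include $l=\infty$, with $\mathcal P_\infty=\mathcal E^{-1}$ and $\theta^\infty=0$. Let $\mathcal P_G$ be the $\mathcal B$-orthogonal projection onto $\mathbb W_N^+$. One iteration has two steps.

**Step (i).** $u_{n+1/2}=u_n-\mathcal P_l(\mathcal Bu_n-\ell)$.

**Step (ii).** $u_{n+1}=u_{n+1/2}+\mathcal P_G(u^+-u_{n+1/2})$, where the correction is computed from the residual.

The error is propagated by $(I-\mathcal P_G)\mathcal T_l$ with $\mathcal T_l=I-\mathcal P_l\mathcal B$. Its $\mathcal B$-norm is $\eta$ and its spectral radius is $\rho$. Identity (3.2) below is a standard two-level identity, cf. [7] and [13, Theorem 2.5].

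**Lemma 3.1.** *We have $\rho\le\eta\le\sqrt\rho$, and $0\le\mathcal T_l-\mathcal T_\infty\le\theta^l$ in the $\mathcal B$-inner product. Moreover,*

$$\mathcal E\le\mathcal P_l^{-1}\le\mathcal K+(1-\theta^l)^{-1}\mathcal B,\tag{3.1}$$

$$\frac1{1-\rho}=\sup_{\|u\|_{\mathcal B}=1}\ \inf_{v\in\mathbb W_N^+}\|u-v\|_{\mathcal P_l^{-1}}^2.\tag{3.2}$$

*Proof.* On odd functions $(1-\theta)\mathcal M\le\mathcal C\le\mathcal M$. Hence $\mathcal G$ is $\mathcal E_0$-selfadjoint with spectrum in $[0,\theta]$, and

$$\mathcal E_0-\mathcal E\le\frac\theta{1-\theta}\mathcal A'\mathcal C^{-1}\mathcal A\le\frac\theta{1-\theta}\mathcal B.$$

For finite $l$, we have $\mathcal P_l^{-1}-\mathcal E=\mathcal E_0\mathcal G\,\varphi(\mathcal G)$ with $\varphi(x)=x^{l-1}/(1+x+\dots+x^{l-1})$. This function is nondecreasing, so

$$0\le\mathcal P_l^{-1}-\mathcal E\le\varphi(\theta)(\mathcal E_0-\mathcal E)\le\frac{\theta^l}{1-\theta^l}\mathcal B,$$

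which is (3.1). The bound for $\mathcal T_l-\mathcal T_\infty=\mathcal G^l\mathcal E^{-1}\mathcal B$ follows from $0\le\mathcal G^l\mathcal E^{-1}\le\theta^l\mathcal E^{-1}\le\theta^l\mathcal B^{-1}$.

In the $\mathcal B$-inner product, $\mathcal T_l$ is selfadjoint and $0\le\mathcal T_l\le I$. With $Q=I-\mathcal P_G$ we thus have $\rho=\|Q\mathcal T_lQ\|_{\mathcal B}\le\eta$ and $\eta^2=\|Q\mathcal T_l^2Q\|_{\mathcal B}\le\rho$.

Substituting $f=\mathcal Bw$ in the Rayleigh quotient of $\mathcal T_l$ on the range of $Q$ gives

$$1-\rho=\inf_f\frac{\langle f,\mathcal P_lf\rangle}{\langle f,\mathcal B^{-1}f\rangle},$$

where $f\neq0$ annihilates $\mathbb W_N^+$. Numerator and denominator are the squared dual norms of the quotient norms that $\mathcal P_l^{-1}$ and $\mathcal B$ induce on $\mathbb W^+/\mathbb W_N^+$. Duality yields (3.2). ∎

We use the lemma as follows. Suppose that each $u$ with $\|u\|_{\mathcal B}=1$ admits a $v$ in the correction space with

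$$\|u-v\|_{\mathcal B}^2+\int_D\sigma_{2m}|u-v|^2\le\Lambda.\tag{3.3}$$

Since $\mathcal K\le\sigma_{2m}/(1-cg^{2m})$ by (2.1), it follows that

$$1-\eta\ge\frac{1-\rho}2\ge\frac{\min\{1-\theta^l,1-cg^{2m}\}}{2\Lambda}.\tag{3.4}$$

### 3.1. The contraction rate

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every bounded convex $R$, all coefficients as in section 2.2, all $0\le g<1$, all even $N\ge0$, and all $1\le l\le\infty$,*

$$\eta\le1-\frac{\min\{1-(cg)^l,\;1-cg^{N+2}\}}{C\kappa_N}.$$

*Proof.* Let $2m=N+2$ and $\kappa=\kappa_N$. Choose the unit of length so that $\kappa^{-1/2}\le\sigma_{2m}\le\kappa^{1/2}$. By (2.1),

$$\sigma_j\le\sqrt\kappa\quad(j\le2m),\qquad\sigma_j^{-1}\le2\sqrt\kappa\quad(j\ge m).\tag{3.5}$$

Let $\|u\|_{\mathcal B}=1$, and let $U$ be its extension from Lemma 2.1. We apply Lemma 2.3 with $\alpha=0$. By (2.2) and (3.5), $\Gamma^2\le C\sqrt\kappa$. Thus $v=V|_D\in\mathbb W_N^+$, and $Z=U-V$ satisfies

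$$\|Z\|^2+\|\Pi_{\le2m}\,s\cdot\nabla Z\|^2\le C\sqrt\kappa.$$

In degrees above $2m$, the components of $Z$ and $s\cdot\nabla Z$ are those of $U$ and $s\cdot\nabla U$. In degrees below $m$, the components of $s\cdot\nabla Z$ vanish. Lemma 2.1 and (3.5) therefore give

$$\|Z\|_{\mathcal R}^2\le\|u\|_{\mathcal R}^2+C\sqrt\kappa,\qquad\|Z\|_{\mathcal C}^2\le\|u\|_{\mathcal C}^2+C\kappa,\qquad\|\mathcal AZ\|_{\mathcal C^{-1}}^2\le\|\mathcal Au\|_{\mathcal C^{-1}}^2+C\kappa.$$

Also $\int_D\sigma_{2m}Z^2\le C\kappa$. Hence (3.3) holds with $\Lambda=C\kappa$, and (3.4) applies. ∎

The dependence on $c$, $g$, $l$, and $N$ cannot be improved.

**Theorem 3.3.** *For all coefficients as in section 2.2, $\rho\ge(cg)^l$. If the coefficients are constant, with $\sigma_s=c\sigma_t$, on a ball of radius $L$ in $R$, then also*

$$1-\rho\le(1-cg^{N+2})\Big(1+\frac{2\pi^2}{(L\sigma_{N+2})^2}\Big),$$

*where $\sigma_{N+2}$ is evaluated on the ball.*

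*Proof.* For the first claim we may assume $l<\infty$. Fix $0\ne\phi\in C_c^\infty(R)$. For even $j\ge N+4$ let $u=\phi(r)\sin(\nu r_1)H(s)$, with a spherical harmonic $H$ of degree $j$. Choose $\nu$ large and scale $H$ so that $\|\mathcal Au\|=1$ and $\|u\|\le1/j$.

Since $\mathcal Au$ has only the degrees $j\pm1$, (2.2) shows that $u$ is $\mathcal B$-orthogonal to $\mathbb W_N^+$. As $j\to\infty$, both $\mathcal Ku$ and

$$\mathcal Eu-(1-\theta)\mathcal E_0u=\mathcal A'(\mathcal C^{-1}-\mathcal M^{-1})\mathcal Au+\theta\mathcal Mu$$

tend to zero in $(\mathbb W^+)'$. Hence $\mathcal Gu-\theta u\to0$, and

$$\mathcal T_lu-\theta^lu=(\mathcal G^l-\theta^l)u+\mathcal P_l\mathcal Ku\to0\quad\text{in }\mathbb W^+.$$

The Rayleigh quotients thus tend to $\theta^l$, and $\rho\ge\theta^l$.

For the second claim let $u=\phi H$, where $H$ has degree $N+2$ and $\phi$ is the first Dirichlet eigenfunction of the ball, extended by zero. Its eigenvalue is at most $\pi^2/L^2$, and $\sigma_{N+1}\ge\sigma_{N+2}/2$. Therefore

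$$\|u\|_{\mathcal B}^2\le\Big(\sigma_{N+2}+\frac{2\pi^2}{L^2\sigma_{N+2}}\Big)\|u\|^2.$$

For $v\in\mathbb W_N^+$, orthogonality in $s$ gives $\|u-v\|^2_{\mathcal P_l^{-1}}\ge\|u-v\|_{\mathcal M}^2\ge\sigma_t\|u\|^2$. Now use (3.2). ∎

**Remark 3.4.** If $\min\{l,N+2\}\ge\tau/(1-g)$ with $\tau>0$, then Theorem 3.2 and section 2.2 give

$$\eta\le1-(1-e^{-\tau})^2/(C\kappa_\infty).$$

Conversely, by Theorem 3.3, the supremum of $\rho$ over all homogeneous media is at least $\max\{g^l,g^{N+2}\}\ge1-(1-g)\min\{l,N+2\}$. This proves the equivalence stated after (1.2).

### 3.2. Large correction spaces

To obtain small rates we need angular regularity of transport solutions without any smoothness of the attenuation. We control the solution along a ray by two iterated integrals, an idea familiar from rough path theory [10].

**Lemma 3.5.** *Let $0<\alpha<1/2$, and let $\sigma:\mathbb R^d\to[1,\kappa]$ be measurable. If $Y,f\in L^2(S\times\mathbb R^d)$ and $s\cdot\nabla Y+\sigma Y=f$, then $\|Y\|_\alpha\le C_\alpha\kappa^2\|f\|_\alpha$.*

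*Proof. Constant attenuation.* Indicator functions of intervals are uniformly bounded multipliers on $H^\alpha(\mathbb R)$ for $\alpha<1/2$ [15]. Applying this in each coordinate gives the same for discs, half-planes, and their complements in $\mathbb R^2$. Two stereographic charts then give it for spherical caps on $H^\alpha(S)$.

For $\operatorname{Re}\lambda=1/2$, the operator $G_\lambda=(\lambda+s\cdot\nabla)^{-1}$ has the symbol $\psi(\mu)=(\lambda+i|\xi|\mu)^{-1}$, with $\mu=s\cdot\xi/|\xi|$. Write

$$\psi(\mu)=\psi(-1)+\int_{-1}^1\psi'(x)1_{\{\mu>x\}}\,dx.$$

Since $|\psi|\le2$ and $\int|\psi'|\le2\pi$, we get $\|G_\lambda f\|_\alpha\le C_\alpha\|f\|_\alpha$ uniformly in $\lambda$.

*Variable attenuation.* The norm $\|Y\|_\alpha$ is equivalent to $\|Y\|+[Y]$, where

$$[Y]^2=\int_{\mathbb R^d}\int_S\int_S\frac{|Y(s_1,r)-Y(s_2,r)|^2}{|s_1-s_2|^{2+2\alpha}}\,ds_1\,ds_2\,dr.$$

Testing the equation with $Y$ gives $\|Y\|\le\|f\|$. To bound $[Y]$, fix $r$ and two directions $s_1,s_2$, and put

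$$\tau_i(t)=\int_0^t\sigma(r-t's_i)\,dt',\qquad A_i(t)=\int_0^tf(s_i,r-t's_i)\,dt',\qquad B_i(t)=\int_0^t\tau_i\,dA_i.$$

For almost all $(r,s_1,s_2)$, these functions grow at most polynomially and $Y(s_i,r)=\int_0^\infty e^{-\tau_i}dA_i$.

We have $e^{-\tau_1}-e^{-\tau_2}=(\tau_2-\tau_1)W$ with $W=\int_0^1e^{-x\tau_1-(1-x)\tau_2}dx$. Here $|W|\le e^{-t}$ and $|W'|\le\kappa e^{-t}$. Since $(\tau_2-\tau_1)\,dA_2=\tau_1\,d(A_1-A_2)-d(B_1-B_2)$,

$$Y(s_1,r)-Y(s_2,r)=\int_0^\infty(e^{-\tau_1}+\tau_1W)\,d(A_1-A_2)-\int_0^\infty W\,d(B_1-B_2).$$

Integration by parts and the Cauchy–Schwarz inequality yield

$$|Y(s_1,r)-Y(s_2,r)|^2\le C\int_0^\infty e^{-t}\big(\kappa^4|A_1-A_2|^2+\kappa^2|B_1-B_2|^2\big)\,dt.$$

By Fubini's theorem, the Laplace transforms of $A_i$ and $B_i$ are $\lambda^{-1}G_\lambda f$ and $\lambda^{-1}G_\lambda(\sigma G_\lambda f)$, evaluated at $(s_i,r)$. Plancherel's theorem now gives

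$$[Y]^2\le C\int_{\operatorname{Re}\lambda=1/2}\big(\kappa^4[G_\lambda f]^2+\kappa^2[G_\lambda(\sigma G_\lambda f)]^2\big)\frac{|d\lambda|}{|\lambda|^2}\le C_\alpha\kappa^4\|f\|_\alpha^2.$$

In the last step we used that $\sigma$ does not depend on $s$. ∎

**Theorem 3.6.** *Let $0<\alpha<1/2$. Under the assumptions of Theorem 3.2, the estimates (1.3) hold with a constant that depends only on $\alpha$ and $\kappa_\infty$.*

*Proof.* The lower bounds follow from Theorem 3.3. Let $\mathcal T=\mathcal T_\infty=\mathcal E^{-1}\mathcal K$, $2m=N+2$, and $m_0=\lceil1/(1-g)\rceil$. We shall show that

$$\|(I-\mathcal P_G)\mathcal Tw\|_{\mathcal B}\le\varepsilon\,\langle\mathcal B\mathcal Tw,w\rangle^{1/2},\qquad\varepsilon=C(m_0/m)^\alpha,\tag{3.6}$$

for all $w\in\mathbb W^+$. For $l=\infty$ this gives $\eta\le\varepsilon$. If $\mathcal P_Gw=0$, it also gives

$$\langle\mathcal B\mathcal Tw,w\rangle=\langle\mathcal B(I-\mathcal P_G)\mathcal Tw,w\rangle\le\varepsilon\langle\mathcal B\mathcal Tw,w\rangle^{1/2}\|w\|_{\mathcal B},$$

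so that $\rho\le\varepsilon^2$. By Lemma 3.1, passing to finite $l$ adds at most $\theta^l$ to both bounds, which proves (1.3).

*Step 1: a whole-space equation.* Scale so that $1\le\sigma_t\le\kappa_\infty$, and let $u=\mathcal Tw$. From $\mathcal Eu=\mathcal Kw$ we find

$$\langle\mathcal B\mathcal Tw,w\rangle=\|u\|_{\mathcal B}^2+\|w-u\|_{\mathcal K}^2.$$

This proves (3.6) if $m<2m_0$. We may thus assume that $m\ge2m_0$ and that the right-hand side equals one.

Let $U$ be the extension of $u$ from Lemma 2.1. Define the odd function $U^-$ as $-\mathcal C^{-1}\mathcal Au$ in $D$ and as $-s\cdot\nabla U$ in $D^e$. Let $\sigma$ be $\sigma_t$ extended by one.

For a smooth, even, compactly supported $v$, integration along the exterior half-lines gives

$$(s\cdot\nabla U,s\cdot\nabla v)_{D^e}+(U,v)_{D^e}=\langle\mathcal Ru,v\rangle.$$

Thus $\mathcal Eu=\mathcal Kw$ implies $s\cdot\nabla U^-+\sigma U=1_R\mathcal Kw$ in the sense of distributions. By definition, $s\cdot\nabla U+\sigma U^-=1_R\mathcal KU^-$. Hence $Z=U+U^-$ solves

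$$s\cdot\nabla Z+\sigma Z=Q:=1_R\big(\mathcal KZ+\mathcal K(w-u)\big).$$

We have $\|Z\|_{\mathcal C}^2+\|Z\|_{D^e}^2=\|u\|_{\mathcal B}^2\le1$. Moreover, $s\cdot\nabla Z$ equals $\mathcal K(w-u)-\mathcal CZ$ in $D$ and $-Z$ in $D^e$. Since $\sigma_j\ge1/2$ for $j\ge m_0$, it follows that

$$\|s\cdot\nabla Z\|+\|\Pi_{\ge m_0}Z\|\le C.$$

*Step 2: regularity.* Apply (2.4) to $Z$, with $m_0$ in place of $m$ and with exponent zero. This gives $\Phi$ of degree less than $2m_0$ with $\|Z-\Phi\|+\|s\cdot\nabla\Phi\|\le C$. Then $f=(s\cdot\nabla+\sigma)(Z-\Phi)$ satisfies $\|f\|\le C$. For $j>2m_0$,

$$\|f_j\|=\|Q_j\|\le Cg^{j/2}\big(\|Z_j\|+\|(w-u)_j\|_{\mathcal K}\big).$$

As $(1+j)^\alpha g^{j/2}\le Cm_0^\alpha$, we get $\|f\|_\alpha\le Cm_0^\alpha$. Lemma 3.5 and the identity $s\cdot\nabla Z=f-\sigma(Z-\Phi)+s\cdot\nabla\Phi$ yield

$$\|Z-\Phi\|_\alpha+\|s\cdot\nabla Z\|_\alpha\le Cm_0^\alpha.$$

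*Step 3: approximation.* Separating parities and using $\Pi_{\ge m}\Phi=0$, we obtain

$$\|\Pi_{\ge m}U\|+m^{-\alpha}\|s\cdot\nabla U\|_\alpha\le C(m_0/m)^\alpha.$$

Let $V$ be given by (2.5). Above degree $2m$, the function $s\cdot\nabla(U-V)$ agrees with $s\cdot\nabla U$. Therefore

$$\|U-V\|+\|s\cdot\nabla(U-V)\|\le C(m_0/m)^\alpha.$$

Only degrees $j\ge m$ occur in $s\cdot\nabla(U-V)$, and for these $\sigma_j^{-1}\le2$. By (2.2) and Lemma 2.1, $\|u-V|_D\|_{\mathcal B}\le C(m_0/m)^\alpha$, which proves (3.6). ∎

**Remark 3.7.** For the discrete lattice problem with $g=0.9$, $c\approx0.999$, $N=4$, and $l=2,\dots,6$, the rates reported in [5] are $0.808$, $0.727$, $0.653$, $0.587$, and $0.528$. They agree with $(cg)^l$ to within $10^{-3}$.

## 4. Galerkin approximation

Let $R$ now be a convex polytope with a shape-regular, quasi-uniform triangulation of mesh size $h$. Let $S$ carry a shape-regular triangulation with maximal diameter $h_S$ that is invariant under $s\mapsto-s$. From here on, constants may depend on the shape-regularity and quasi-uniformity constants.

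We use the spaces of [5]. Functions in $\mathbb W_h^+$ are even and piecewise constant in $s$, and continuous and piecewise linear in $r$. Functions in $\mathbb V_h^-$ are odd, given by a linear form in $s$ on each spherical cell, and piecewise constant in $r$. Thus $\mathcal A\mathbb W_h^+\subset\mathbb V_h^-$.

The discrete operators arise by restriction to $\mathbb W_h^+$, with $\mathcal C^{-1}$ and $\mathcal M^{-1}$ replaced by the inverses of the Galerkin restrictions of $\mathcal C$ and $\mathcal M$ to $\mathbb V_h^-$. In particular,

$$\|u\|_{\mathcal B_h}^2=\|u\|_{\mathcal R}^2+\|u\|_{\mathcal C}^2+\sup_{0\ne\phi\in\mathbb V_h^-}\frac{(\mathcal Au,\phi)^2}{\|\phi\|_{\mathcal C}^2}\le\|u\|_{\mathcal B}^2.\tag{4.1}$$

Let $P$ be the $L^2(S)$-projection onto piecewise constants. Let $\mathbb S_{h,N}$ be spanned by the even piecewise constant eigenfunctions of $P\mathcal SP$ with the $(N+1)(N+2)/2$ largest eigenvalues, or by all of them if there are fewer. The correction space $\mathbb W_{h,N}^+$ consists of the functions in $\mathbb W_h^+$ whose angular dependence lies in $\mathbb S_{h,N}$. By the min–max principle, $\mathbb S_{h,N}$ contains every even eigenfunction with eigenvalue greater than $g^{N+2}$. In particular it contains the constants.

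**Lemma 4.1.** *Let $u\in\mathbb W_h^+$, and let $\Phi$ be a function on $S\times\mathbb R^d$ with*

$$\|u-\Phi\|_D^2+\|\Phi\|_{D^e}^2+m^{-2}\|\nabla\Phi\|^2\le E.$$

*The spatial $L^2$-projection $\Phi_h$ of $\Phi|_D$ onto continuous piecewise linears satisfies*

$$\|u-\Phi_h\|^2+m^{-2}\|\nabla\Phi_h\|^2+m^{-1}\|\Phi_h\|_{\partial D}^2\le CE.$$

*If $h^{-1}\le2\zeta m$, then also $m^{-2}\|\nabla u\|^2+m^{-1}\|u\|_{\partial D}^2\le C_\zeta E$.*

*Proof.* We have $\|u-\Phi_h\|^2+\|\Phi-\Phi_h\|_D^2=\|u-\Phi\|_D^2\le E$. Standard estimates on quasi-uniform meshes [3] give

$$h^{-1}\|\Phi-\Phi_h\|_D+\|\nabla\Phi_h\|\le C\|\nabla\Phi\|.$$

The elementwise trace inequality $\|y\|_{\partial D}^2\le C(h^{-1}\|y\|_D^2+\|y\|_D\|\nabla y\|_D)$ then yields $\|\Phi-\Phi_h\|^2_{\partial D}\le CmE$. Integration along the exterior normals of the faces gives

$$\|\Phi\|_{\partial D}^2\le2\|\Phi\|_{D^e}\|\nabla\Phi\|_{D^e}\le2mE.$$

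This proves the first claim. The second follows from inverse inequalities applied to $u-\Phi_h$. ∎

For $f\in L^2(S)$ put $|f|_g^2=((I-\mathcal S)f,f)\le\|f\|^2$. Then

$$\|u\|_{\mathcal C}^2=\int_R\big(\sigma_a\|u\|_S^2+\sigma_s|u|_g^2\big)\,dr.\tag{4.2}$$

**Lemma 4.2.** *Let $h_S\le\zeta(1-g)$. Then $\|f-Pf\|\le C_\zeta|f|_g$. If the coefficients are constant on each spatial element, then $\|u\|_{\mathcal B}\le C_\zeta\|u\|_{\mathcal B_h}$ for $u\in\mathbb W_h^+$.*

*Proof.* Split $f$ at degree $1/h_S$ and apply the cellwise Poincaré inequality to the low part. This gives

$$\|f-Pf\|^2\le C\sum_j\min\{1,h_Sj\}^2\|f_j\|^2\le C_\zeta|f|_g^2,$$

because $\min\{1,(1-g)j\}\le2(1-g^j)$.

Choose a point $s_K$ in each spherical cell $K$, with $s_{-K}=-s_K$, and put $\tilde Pf=(s\cdot s_K)Pf$ on $K$. For odd $f$ we have $\|\tilde Pf-Pf\|\le h_S^2\|f\|\le C_\zeta|f|_g$. Hence $\|\tilde Pf\|\le\|f\|$ and $|\tilde Pf|_g\le C_\zeta|f|_g$, and $\|f-\tilde Pf\|\le C_\zeta|f|_g$.

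The $L^2(S)$-projection $P^-$ onto the angular factor of $\mathbb V_h^-$ approximates $f$ at least as well as $\tilde P$. It therefore satisfies the same three bounds, and by (4.2) it is bounded in the $\mathcal C$-norm on odd functions.

The function $\phi=\mathcal C^{-1}\mathcal Au$ is piecewise constant in $r$. So $P^-\phi\in\mathbb V_h^-$, and

$$\|\phi\|_{\mathcal C}^2=(\mathcal Au,\phi)=(\mathcal Au,P^-\phi)\le C_\zeta\|u\|_{\mathcal B_h}\|\phi\|_{\mathcal C}.$$

Since $\|\phi\|_{\mathcal C}=\|\mathcal Au\|_{\mathcal C^{-1}}$, the claim follows. ∎

The discrete eigenfunctions are not polynomials. We restore exact moments by a Neumann series.

**Lemma 4.3.** *Let $h_S\le\zeta(1-g)$. There are constants $C_1\ge1$ and $C$, depending on $\zeta$, with the following property. Let $m$ be an integer with $C_1\le m\le\min\{N/2+1,1/(1-g)\}$, and put $\nu=\lfloor m/C_1\rfloor$ and $\omega=1-g^{2m}$. Then there is an operator $\mathcal Y$ on $L^2(S)$ that maps even functions into $\mathbb S_{h,N}$ and satisfies, for every $\mu=s\cdot e$ with $|e|=1$,*

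$$\Pi_{\le\nu}\mathcal Y=\Pi_{\le\nu},\qquad\|\mathcal Yf\|\le2\|\Pi_{\le2m}f\|,\qquad\|[\mu,\mathcal Y]\|\le C/m,\tag{4.3}$$

$$\omega\|f-\mathcal Yf\|^2+|\mathcal Yf|_g^2\le C|f|_g^2,\tag{4.4}$$

$$\int_S|\mu||\mathcal Yf|^2\le C\int_S(|\mu|+1/m)|f|^2.\tag{4.5}$$

*Proof.* Since $m(1-g)\le1$, we have $\omega\ge m(1-g)/2$. Let $H=(I-P\mathcal SP)/\omega\ge0$. By Lemma 4.2,

$$\omega(Hf,f)=\|f-Pf\|^2+|Pf|_g^2\le C|f|_g^2.$$

Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi(0)=1$, and let $X=\psi(H)$. Its range is spanned by eigenfunctions of $P\mathcal SP$ with eigenvalues greater than $g^{2m}\ge g^{N+2}$. So $X$ maps even functions into $\mathbb S_{h,N}$. Spectral calculus gives

$$\omega\|f-Xf\|^2\le C|f|_g^2,\qquad|Xf|_g^2=\omega(HXf,Xf)\le\min\{C|f|_g^2,\omega\|f\|^2\}.\tag{4.6}$$

As $P$ commutes with piecewise constant multipliers, $\|[\mu,P]\|\le2h_S$. Section 2.4 gives $\|[\mu,\mathcal S]\|\le2(1-g)$. Thus $\|[\mu,H]\|\le C/m$. Duhamel's formula shows $\|[\mu,e^{itH}]\|\le|t|\,\|[\mu,H]\|$, and Fourier inversion for $\psi$ yields $\|[\mu,X]\|\le C/m$.

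By (4.6), $\|(I-X)\chi_\nu\|^2\le C\nu(1-g)/\omega\le C\nu/m$. We fix $C_1$ so large that this is at most $1/4$. Then $\mathcal L=I-\chi_\nu(I-X)$ satisfies $\|\mathcal L^{-1}\|\le2$. Define

$$\mathcal Y=X\mathcal L^{-1}\chi_\nu.$$

The identity $\Pi_{\le\nu}\mathcal L=\Pi_{\le\nu}X$ gives the first part of (4.3), and the second part is immediate. The third follows from (2.3), the product rule, and $[\mu,\mathcal L^{-1}]=-\mathcal L^{-1}[\mu,\mathcal L]\mathcal L^{-1}$.

Next, $\mathcal Yf=Xf-Xf'$ with

$$f'=\mathcal L^{-1}\big((I-\chi_\nu)f-\chi_\nu(I-X)f\big).$$

Since $\omega\le C(1-g^j)$ for $j\ge\nu$, we have $\omega\|f'\|^2\le C|f|_g^2$. Now (4.6) gives (4.4).

Finally, (4.3) implies $\|(\mu+i/m)\mathcal Yf\|\le C\|(\mu+i/m)f\|$. So $\mathcal Y$ is uniformly bounded on $L^2(S)$ with the weights $1$ and $|\mu+i/m|^2$. By the Stein–Weiss theorem [14], it is also bounded with their geometric mean as weight. This gives (4.5). ∎

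## 5. Discrete preconditioned Richardson iteration

Let $\eta_h$ be the $\mathcal B_h$-norm of the error propagator of the discrete iteration with $l$ inner steps and correction space $\mathbb W_{h,N}^+$. The inequalities $(1-\theta)\mathcal M\le\mathcal C\le\mathcal M$ persist on $\mathbb V_h^-$. Hence the implication from (3.3) to (3.4) holds for $\mathcal B_h$ and $\eta_h$, with the same proof. If the correction space is all of $\mathbb W_h^+$, then $\eta_h=0$.

**Theorem 5.1.** *In the setting of sections 2.2 and 4, let $N\ge0$ be even and $1\le l\le\infty$.*

*(a) For all $h$ and $h_S$,*

$$\eta_h\le1-\frac{\min\{1-(cg)^l,\;1-cg^2\}}{C\kappa_0}.$$

*(b) Let the coefficients be constant on each spatial element. Suppose that $\zeta\ge1$ and an even number $0\le M\le N$ satisfy*

$$(M+2)(1-g)\le2,\qquad h_S\le\zeta(1-g),\qquad\zeta h(M+2)\inf_R\sigma_{M+2}\ge1.$$

*Then*

$$\eta_h\le1-\frac{\min\{1-(cg)^l,\;1-cg^{M+2}\}}{C_\zeta\kappa_M}.$$

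*The constants depend only on the shape-regularity and quasi-uniformity constants and, in (b), on $\zeta$.*

*Proof.* In case (a) put $M=0$. Let $2m=M+2$ and $\kappa=\kappa_M$, and scale as in the proof of Theorem 3.2, so that (3.5) holds. Let $u\in\mathbb W_h^+$ with $\|u\|_{\mathcal B_h}=1$. We claim that

$$\|\Pi_{\ge m}u\|^2+\|\Pi_{\le2m}\mathcal Au\|^2\le C\sqrt\kappa.\tag{5.1}$$

The first term is controlled by $\|u\|_{\mathcal C}$. In case (b), the second is bounded by Lemma 4.2. In case (a), $\Pi_{\le2}\mathcal Au=(\mathcal Au)_1$ belongs to $\mathbb V_h^-$, and we insert it for $\phi$ in (4.1).

Extend $u$ by Lemma 2.1 and apply (2.4) with $\alpha=0$. By (5.1), the resulting $\Phi$ satisfies the hypothesis of Lemma 4.1 with $E=C\sqrt\kappa$.

(a) Here $\Phi$ is even and of degree less than two, hence independent of $s$. So $v=\Phi_h\in\mathbb W_{h,N}^+$. Lemma 4.1 and (3.5) give

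$$\|v\|_{\mathcal R}^2+\|\mathcal Av\|_{\mathcal C^{-1}}^2+\int_D\sigma_2|u-v|^2\le C\kappa.$$

Since $u-v$ and $u$ differ only in degree zero, $\|u-v\|_{\mathcal C}^2\le\|u\|_{\mathcal C}^2+\int_D\sigma_2|u-v|^2$. By (4.1) and the triangle inequality, the discrete form of (3.3) holds with $\Lambda=C\kappa$.

(b) By (2.1), $\kappa_0\le m\kappa_M$, and $1-cg^{2m}\le m(1-cg^2)$. For $m<C_1$ the claim thus follows from (a). Otherwise let $v=\mathcal Yu\in\mathbb W_{h,N}^+$ and $z=u-v$.

The condition on $h$ implies $h^{-1}\le2\zeta m$. By Lemma 4.1,

$$\|\nabla u\|^2\le Cm^2\sqrt\kappa,\qquad\|u\|_{\partial D}^2\le Cm\sqrt\kappa.$$

Using (4.5) with $e=n(r)$, we get $\|z\|_{\mathcal R}^2\le C\sqrt\kappa$. Since $\sigma_{2m}=\sigma_a+\omega\sigma_s$, the estimates (4.2)–(4.4) give

$$\|z\|_{\mathcal C}^2+\int_D\sigma_{2m}z^2\le C\|u\|_{\mathcal C}^2\le C.$$

It remains to bound the transport term. By (4.3) and (5.1),

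$$\|\mathcal Av\|\le\|\mathcal Y\mathcal Au\|+\sum_{i=1}^d\|[s_i,\mathcal Y]\partial_iu\|\le C\kappa^{1/4}.$$

Because $\Pi_{\le\nu}z=0$, we have $\mathcal Az=\Pi_{\ge\nu}(\mathcal Au-\mathcal Av)$. For $j\ge\nu$, (2.1) gives $\sigma_j^{-1}\le C\sqrt\kappa$. Together with Lemma 4.2, this shows

$$\|\mathcal Az\|_{\mathcal C^{-1}}^2\le2\|\mathcal Au\|_{\mathcal C^{-1}}^2+C\sqrt\kappa\,\|\mathcal Av\|^2\le C\kappa.$$

The discrete form of (3.3) again holds with $\Lambda=C\kappa$. ∎

**Remark 5.2.** Let the coefficients be constant on each element, and suppose that

$$h_S\le\zeta(1-g),\qquad\zeta h\inf_R\sigma_t\ge1-g,\qquad\min\{l,N\}\ge2/(1-g).$$

For $M+2=2\lfloor1/(1-g)\rfloor$ we have $g^{M+2}\le e^{-1}$, and so $\sigma_{M+2}\ge\sigma_t/2$. Part (b), with $2\zeta$ in place of $\zeta$, gives $\eta_h\le1-1/(C_\zeta\kappa_\infty)$ uniformly in $c$ and $g$.

## 6. Conclusions

For the iteration of [5] in bounded convex domains, before discretization, we have replaced the contraction bound $c$ by one that accounts for the correction space and the inner iteration. In thick homogeneous media, the distance of the rate from one has the exact order $\min\{1-(cg)^l,1-cg^{N+2}\}$. The same lower bound on this distance holds in heterogeneous media, up to the contrast $\kappa_N$. For bounded contrast of $\sigma_t$, the rate tends uniformly to $(cg)^l$ as $(1-g)N\to\infty$.

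For the discrete scheme, the improvement with $N$ has been proved only under the conditions of Theorem 5.1(b). We have not proved a discrete version of (1.3) or its endpoint case $\alpha=1/2$. Our estimates concern iteration counts and do not address the cost of the correction problem, which grows with $N$.
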